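# On the Storage Complexity of the Perceptron on Data with High Precision

Claude

*Autonomous unpublished manuscript*

We study the number of bits needed to store a perceptron that classifies $n$ random patterns in an arbitrary way. For patterns uniform on $\{+1,-1\}^{n\log n}$, Siu, Dembo and Kailath obtained all $2^n$ classifications with $O(n\log n)$ iterations and $O(n\log^2 n)$ bits. We show that the least possible storage is $n+\Theta(n/\sqrt{\log n})$ bits. A variant of the perceptron rule attains it with $O(n\log n/\log\log n)$ presentations of patterns. The coefficient of the second term in our upper bound is given by the ground state energy of the Sherrington–Kirkpatrick spin glass. For Gaussian patterns, we prove that this coefficient is optimal.

## 1. Introduction

One reason to train a perceptron is that its parameters may take less space than the data. Siu, Dembo and Kailath [19] made this precise for patterns given with high precision. Their main theorem concerns $n$ independent uniform patterns in $\{+1,-1\}^N$ with $N=n\log n$. It says that Rosenblatt's algorithm [16] realizes every classification in $O(n\log n)$ iterations, and that the resulting weights occupy $O(n\log^2 n)$ bits. They also observed that the theorem of Bai and Yin [1] gives $O(n)$ iterations when $N=\alpha n$ with $\alpha>1$. The storage is then $O(n\log n)$ bits.

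Later work on perceptrons with binary weights gives storage proportional to $n$, with a constant of at least about $1.2$ (see Remark 1). On the other side, counting shows only that $n$ bits are necessary. This leaves the following questions.

- Can every classification be stored with asymptotically one bit per pattern?
- Can such a description be learned, and read back, quickly?
- How does the excess over $n$ bits depend on the precision $N$?

We show that $n+o(n)$ bits suffice if and only if $N/n\to\infty$. In a range that includes $N=n\log n$, the excess has the exact order $n\sqrt{n/N}$. For $N=n\log n$, our learning rule uses at most

$$n+(c_*+o(1))\frac{n}{\sqrt{\log n}}\quad\text{bits},\qquad c_*\approx 0.701 .$$

It presents $O(n\log n/\log\log n)$ patterns in all. Here every presentation is counted, whereas [19] counts only those that change the weights.

The rule is a smoothed and randomized batch form of Rosenblatt's rule. Some change of rule is necessary, because the weights produced by Rosenblatt's own algorithm need $\Omega(N)$ bits however they are encoded (see Remark 2).

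Throughout, "with high probability" refers to probability tending to 1 as $n\to\infty$, and $n$ is assumed large. We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and $C,c$ for positive constants that may change from line to line.

## 2. The Perceptron and Its Description

A perceptron with weights $\mathbf w\in R^N$ and threshold $\theta$ outputs $+1$ on $\mathbf x$ if $\langle\mathbf w,\mathbf x\rangle\ge\theta$, and $-1$ otherwise. A *dichotomy* of the patterns $\mathbf x_1,\dots,\mathbf x_n$ is a vector $\sigma\in\{\pm1\}^n$ of desired outputs.

A *decoder* is any map from binary strings to pairs $(\mathbf w,\theta)$. It may depend on $n$ and $N$, but it has no access to the patterns or the dichotomy. It *stores $\sigma$ in $B$ bits* if some string of length at most $B$ decodes to a perceptron that realizes $\sigma$. Reading a list of integer weights, as in [19], is one example. Our lower bounds hold for all decoders. Our upper bounds use one deterministic decoder, which runs in time $N(\log n)^{O(1)}$ and needs no external table or shared randomness.

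Let $\mathbf y_i=\sigma_i\mathbf x_i/\|\mathbf x_i\|$, and let $Y$ be the matrix with these columns. We seek $\mathbf w$ such that all the *margins* $\langle\mathbf w,\mathbf y_i\rangle$ are positive. Rosenblatt's rule adds $\mathbf y_i$ to the weights when its margin $z$ is not positive. We add it with a coefficient proportional to

$$a(z)=\varphi(z)/\Phi(z),$$

where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Put

$$h=\lceil\ln n\rceil,\qquad t=\frac1{\lceil\sqrt h/\ln h\rceil},\qquad \varepsilon=t^2,\qquad T=\lceil C_0\,\varepsilon^{-1}\ln h\rceil ,$$

where $C_0$ is a large constant. Thus $\varepsilon$ has order $(\ln h)^2/h$, and $T=O(\log n/\log\log n)$.

To *record* a vector $\mathbf v$ means to write down a short string that describes a noisy copy $\xi$ of $\mathbf v$. The method is given in Lemma 1. With two gain constants $\kappa$ and $s$, the learning rule is as follows.

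1. Set $\mathbf w_0=0$.
2. For $k=0,\dots,T-1$, pass once through the patterns to form $\mathbf v_k=\kappa t\sum_i a(\langle\mathbf w_k,\mathbf y_i\rangle)\mathbf y_i$. Record $\mathbf v_k$, obtaining $\xi_k$, and set $\mathbf w_{k+1}=(1+\varepsilon/2)\mathbf w_k+t\xi_k$.
3. Let $p_i=\max(2-\langle\mathbf w_T,\mathbf y_i\rangle,0)$. Starting from $\mathbf d=0$, repeat the pass $\mathbf d\leftarrow\mathbf d+s\sum_i(p_i-\langle\mathbf d,\mathbf y_i\rangle)\mathbf y_i$ until $\|\mathbf p-Y^{\mathrm T}\mathbf d\|\le1/2$.
4. Record $\mathbf v_T=h\mathbf d$, obtaining $\xi_T$. Output the $T+1$ records.

The decoder reads $\xi_0,\dots,\xi_T$, recomputes $\mathbf w_T$ from them, and returns the rational vector $\mathbf w=\mathbf w_T+\xi_T/h$ with $\theta=0$. In counting the operations of the learning rule, we charge unit cost for real arithmetic, for evaluating $a$, and for drawing a random number.

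## 3. A Closer Look at Storage

Let $J_{ij}$ be independent standard normal variables. The ground state constant of the Sherrington–Kirkpatrick model is

$$P_*=\lim_{n\to\infty}n^{-3/2}\,\mathbb E\max_{\sigma\in\{\pm1\}^n}\sum_{i<j}J_{ij}\sigma_i\sigma_j .$$

The limit exists by [5], and its numerical value is about $0.7632$. We write

$$\delta=\sqrt{n/N},\qquad c_*=\frac{2P_*}{\pi\ln2}.$$

**Theorem 1.** *Let the $n$ patterns be independent and uniform on $\{\pm1\}^N$, where $N/n\to\infty$ and $N\le n\log^{3/2}n$.*

*(a) With high probability the patterns have the following property. For each of the $2^n$ dichotomies, the learning rule with $\kappa=s=1$ outputs a string of at most*
$$n+(c_*+o(1))\,n\delta$$
*bits that decodes to a perceptron realizing the dichotomy. It makes $O(\log n/\log(1/\delta))$ passes of $O(nN)$ operations each. These statements fail with probability $o(1)$ over the random choices of the rule, uniformly in the dichotomy. In particular, every dichotomy has such a string.*

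*(b) There is an absolute constant $c_0>0$ such that, for any decoder, with high probability some dichotomy is not stored in $n+c_0n\delta$ bits.*

We first prove part (a), beginning with the method of recording. The point is that a vector $\mathbf v$ blurred by noise of unit variance can be described in about $\|\mathbf v\|^2/(2\ln2)$ bits. We use the Poisson selection rule of Li and El Gamal [12] on short blocks, with candidates generated from a seed that is included in the record.

**Lemma 1.** *Let $N\le nh^2$. There are a randomized encoder, using $o(nN)$ operations, and a deterministic decoder with the following property. For each $\mathbf v\in R^N$ there is a random vector $\xi$ such that, with probability at least $1-n^{-1/2}$, the record of $\mathbf v$ is self-delimiting, decodes to $\xi$, and has length at most*
$$(1+C\varepsilon)\frac{\|\mathbf v\|^2}{2\ln2}+\frac n{h^2}.\tag{1}$$
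*Moreover:*

*(i) $\mathbb E\xi=\mathbf v$, and the covariance matrix of $\xi$ is diagonal with entries in $[1-\varepsilon,1]$.*

*(ii) For a unit vector $\mathbf y$, the variable $g=\langle\mathbf y,\xi-\mathbf v\rangle$ satisfies $|\mathbb Eg^3|\le\varepsilon$ and $\|g\|_{L^q}\le C\sqrt q$ for $2\le q\le2h$.*

*(iii) For a symmetric matrix $A$, $\operatorname{var}\big((\xi-\mathbf v)^{\mathrm T}A(\xi-\mathbf v)\big)\le C\|A\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.*

*Proof.* For each $j$ with $|v_j|>h$, write down $j$ and the integer nearest to $v_j$. Subtract this integer from $v_j$; the decoder will add it back. The cost is $O(h+\log|v_j|)=O(v_j^2/h)$ bits for each such $j$, which (1) allows. We may therefore assume that $|v_j|\le h$ for all $j$.

Give coordinate $j$ a group of $h^4$ *slots*, each with bias $b=v_j/h^2$, so that $|b|\le1/h$. Each slot will receive a random sign with mean $b$. We let $\xi_j$ be $h^{-2}$ times the sum of the signs in its group. Note that the sum of $b^2$ over all slots is $\|\mathbf v\|^2$.

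Scan the slots in order, closing a block as soon as its sum of $b^2$ reaches $h/100$ or its length reaches $h^{10}$. The number of blocks is at most
$$100\|\mathbf v\|^2/h+n/h^4+1,\tag{2}$$
and it is also at most $Nh^4$.

Fix a block. Let $\mu$ be the uniform law on its sign vectors $\mathbf s$, let $\nu$ be the product law with the required biases, and let $f=d\nu/d\mu=\prod_l(1+b_ls_l)$. Take independent candidates $\mathbf s^{(1)},\mathbf s^{(2)},\dots$ with law $\mu$, and independently the arrival times $\tau_1<\tau_2<\cdots$ of a unit rate Poisson process. Select the index $K$ that minimizes $\tau_k/f(\mathbf s^{(k)})$.

The points $(\tau_k/f(\mathbf s^{(k)}),\mathbf s^{(k)})$ form a Poisson process with intensity $d\tau\times\nu$. Hence $\mathbf s^{(K)}$ has law $\nu$, and the minimum value $S$ is an independent standard exponential variable. Given these two, $K-1$ is Poisson with mean at most $Sf(\mathbf s^{(K)})$. By Jensen's inequality,
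$$\mathbb E\ln K\le\mathbb E_\nu\ln(1+f)\le\mathbb E_\nu\ln f+\mathbb E_\nu(1/f)\le\sum_l(b_l^2/2+b_l^4)+1.\tag{3}$$
Since $f\le2^{h^{10}}$, Jensen's inequality also gives $\mathbb E\ln^2(K+2)\le Ch^{20}$.

Next, $\ln f\le\sum_l b_ls_l$ and $\sum_l b_l^2\le(\ln n)/90$. Hoeffding's inequality therefore gives $\nu(f>n^{1/3})\le n^{-4}$. Also $\Pr\{S>4\ln n\}=n^{-4}$. It follows that $\Pr\{K>\sqrt n\}\le3n^{-4}$. The encoder examines only the first $\lfloor\sqrt n\rfloor$ candidates. With probability at least $1-n^{-2}$, it finds the true $K$ in every block.

We generate these candidates from a short seed. Label the blocks by distinct elements of a binary field with $2^{O(h)}$ elements. For each $k\le\sqrt n$ and each position $l\le h^{10}$, choose an independent uniform polynomial of degree less than $2h$ over the field. In each block, $s_l^{(k)}$ is determined by the first bit of the value of this polynomial at the label of the block. The candidate lists of any $2h$ blocks are then independent and uniform. The Poisson processes are independent between blocks, as are the later candidates, which serve only to define $\xi$.

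The record contains the seed, of $\sqrt n\,h^{O(1)}$ bits, and the length and the index $K$ of each block. A block costs $\log K+O(\ln h)$ bits in a self-delimiting code. The indices are pairwise independent. By Chebyshev's inequality, $\sum\ln K$ exceeds its mean by $n^{4/5}$ with probability at most $n^{-3/5}h^{O(1)}$. Together with (2) and (3), this proves (1). Encoding takes $\sqrt n\,Nh^{O(1)}$ operations, and decoding takes $Nh^{O(1)}$.

Finally, any $2h$ of the selected signs are independent. Moments of $\xi$ of degree at most $2h$ can therefore be computed as if all the signs were independent. In that case the variables $\xi_j-v_j$ are independent, centered and uniformly sub-Gaussian, with variance $1-b^2$ and third moment at most $h^{-2}$ in absolute value. Properties (i)–(iii) follow. ∎

The next result bounds the length of the output for fixed patterns. Write $G=Y^{\mathrm T}Y=I+\Delta$, so that $\Delta$ has zero diagonal. We consider two cases.

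- *Case I.* The spectrum of $G$ lies in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$. We take $\kappa=1/\lambda$, $s=1/\Lambda$ and $\gamma=\varepsilon$. Constants may depend on $\lambda$ and $\Lambda$.
- *Case II.* $\|\Delta\|\le\eta\le1/4$. We take $\kappa=s=1$ and $\gamma=\varepsilon+\eta^2$. Constants are absolute.

**Theorem 2.** *Let $N\le nh^2$, and let $A_n\to\infty$. With probability $1-o(1)$, uniformly over all $Y$ in the case considered, the decoded weights have positive margins on all patterns, and the output has length at most*
$$\frac n\lambda+A_n\gamma n\quad\text{in Case I},\qquad n-\frac{\mathbf 1^{\mathrm T}\Delta\mathbf 1}{\pi\ln2}+A_n\gamma n\quad\text{in Case II}.$$
*With the same probability, the number of passes is $O(\log n)$ in Case I, and $O(\log n/\log\log n+\log n/\log(1/\eta))$ in Case II.*

The proof uses a potential that decreases in each pass by the cost of that pass. Define
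$$\psi(z)=-\ln\Phi(z),\qquad u(z)=(1+z^2)^{-1/2},\qquad\omega(z)=u(z)+\min(z,0)^2 .$$
For a vector $\mathbf z$ of margins, let $\Psi,U,W$ be the sums of $\psi,u,\omega$ over its coordinates. Let $\mathbf a=(a(z_i))_i$ and $Q=\mathbf a^{\mathrm T}\Delta\mathbf a$. The potential is
$$\Gamma=\kappa\Psi\quad\text{in Case I},\qquad\Gamma=\Psi-Q/2\quad\text{in Case II}.$$
We analyze the process driven by the vectors $\xi$ of Lemma 1, with fresh randomness for each record. With probability at least $1-(T+1)n^{-1/2}$, it agrees with the actual run and every record satisfies (1).

**Lemma 2.** *There is a constant $c_1>0$ such that $V=\Psi+c_1U$ lies between $cW$ and $CW$ and the following holds. Condition on the history before a pass of step 2. Let $\mathbf v$ be the vector recorded in that pass, and let the superscript $+$ denote values after it. Then*
$$\mathbb EV^+\le(1-c\varepsilon)V,\tag{4}$$
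$$\mathbb E\Gamma^+\le\Gamma-\tfrac12\|\mathbf v\|^2+C\varepsilon\gamma W,\tag{5}$$
$$\operatorname{var}\Gamma^+\le C(\varepsilon W+\varepsilon^2\gamma W^2).\tag{6}$$

*Proof.* We begin with some facts about the functions involved. We have $\psi'=-a$ and $\psi''=a(a+z)$. Also,
$$\psi(z)=\frac{z^2}2-\ln\int_0^\infty e^{zx-x^2/2}\,dx+\text{const}.$$
Hence $a+z$, $1-\psi''$ and $-\psi^{(k)}$ for $k\ge3$ are the successive cumulants of an $N(z,1)$ variable conditioned to be positive. In particular, $a>-z$ and $0<\psi''<1$. For $z\le0$, the $k$th moment of this variable is $O((1+|z|)^{-k})$. As $z\to+\infty$, $\psi$ and its derivatives decay faster than any power. It follows that
$$c\omega\le\psi+u\le C\omega,\qquad a^2+(a')^2+\max(2-z,0)^2\le C\omega,\qquad\omega\le u+a^2 .\tag{7}$$
It also follows that, for $k=2,3,4$,
$$(1+|z|)^2|f^{(k)}(z)|\le C\omega_f(z),\tag{8}$$
where $\omega_f=\omega$ for $f=\psi$ and $f=u$, and $\omega_f=\sqrt\omega$ for $f=a$. Directly from the definitions,
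$$\omega(z+x)\le C\omega(z)(1+|x|)^3,\qquad u(z+x)\le Cu(z)(1+|x|).\tag{9}$$

Put $F=\kappa G-I$. The new margins are $\mathbf z^+=\tilde{\mathbf z}+\mathbf e$, where
$$\bar{\mathbf z}=\mathbf z+\varepsilon(\mathbf z/2+\mathbf a),\qquad\tilde{\mathbf z}=\bar{\mathbf z}+t\mathbf g,\qquad\mathbf g=Y^{\mathrm T}(\xi-\mathbf v),\qquad\mathbf e=\varepsilon F\mathbf a .$$
By (7), $\|\mathbf e\|\le C\varepsilon\sqrt W$. Since $|\bar z_i-z_i|\le C\varepsilon(1+|z_i|)$, the functions $1+|z|$, $u$ and $\omega$ change by bounded factors between $z_i$ and $\bar z_i$.

Let $f$ be one of $\psi,u,a$. Expand $f(\tilde z_i)$ about $\bar z_i$ with a fourth order remainder. By Lemma 1, (8) and (9), its mean is $f(\bar z_i)+\frac\varepsilon2f''(\bar z_i)+O(\varepsilon^2\omega_f(z_i))$. Expanding about $z_i$ and using (8) again gives
$$\mathbb Ef(\tilde z_i)=f(z_i)+\varepsilon Lf(z_i)+O(\varepsilon^2\omega_f(z_i)),\qquad Lf=\tfrac12f''+(z/2+a)f'.\tag{10}$$
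We have $a'=-a(a+z)$, $|u'|\le u$, and $u''+zu'=u\,(3z^2/(1+z^2)^2-1)\le-u/4$. Therefore
$$L\psi=-a^2/2,\qquad La=-a/2,\qquad Lu\le-u/8+au.\tag{11}$$

*Proof of (4).* Since $0<\psi''<1$,
$$\Psi^+=\Psi(\tilde{\mathbf z})-\langle\mathbf e,a(\tilde{\mathbf z})\rangle+O(\|\mathbf e\|^2).\tag{12}$$
Taking expectations and using (10) and (11), we obtain
$$\mathbb E\Psi^+\le\Psi-\varepsilon\big(\tfrac12\|\mathbf a\|^2+\mathbf a^{\mathrm T}F\mathbf a\big)+C\varepsilon^2W.\tag{13}$$
Similarly, $u(z_i^+)\le u(\tilde z_i)(1+|e_i|)+Ce_i^2$, and $\mathbb Eu(\tilde z_i)\le Cu(z_i)$ by (9). Using $u^2\le u$, we get
$$\begin{aligned}\mathbb EU^+&\le(1-\tfrac\varepsilon8)U+C\varepsilon\sum_iu(z_i)\big(a_i+|(F\mathbf a)_i|\big)+C\varepsilon^2W\\&\le(1-\tfrac\varepsilon{16})U+C\varepsilon\|\mathbf a\|^2+C\varepsilon^2W.\end{aligned}$$
The matrix $F$ is positive semidefinite in Case I and has norm at most $1/4$ in Case II. So the bracket in (13) is at least $\|\mathbf a\|^2/4$. For small $c_1$ we conclude that
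$$\mathbb EV^+\le V-c\varepsilon(\|\mathbf a\|^2+U)+C\varepsilon^2W.$$
Now (4) follows from (7).

*Proof of (5) and (6) in Case I.* The bracket in (13) is at least $\frac12\kappa\,\mathbf a^{\mathrm T}G\mathbf a$, while $\|\mathbf v\|^2=\varepsilon\kappa^2\mathbf a^{\mathrm T}G\mathbf a$. This gives (5).

In either case, Taylor's formula in (12), with (7)–(9) and Lemma 1(ii), gives
$$\Psi^+=\text{const}-t\langle a(\bar{\mathbf z}),\mathbf g\rangle+\frac\varepsilon2\sum_i\psi''(\bar z_i)g_i^2+R,\qquad\|R\|_{L^2}\le C\varepsilon^{3/2}W.$$
The linear term has variance at most $C\varepsilon W$. The quadratic term has variance at most $C\varepsilon^2W$, by Lemma 1(iii) with $A=Y\operatorname{diag}(\psi''(\bar z_i))Y^{\mathrm T}$. Hence
$$\operatorname{var}\Psi^+\le C(\varepsilon W+\varepsilon^3W^2),\tag{14}$$
which gives (6) in Case I.

*Proof of (5) and (6) in Case II.* Here $F=\Delta$, so $\|\mathbf e\|\le C\varepsilon\eta\sqrt W$. Let $\mathbf m=\mathbb E\mathbf a^+$ and $D=\operatorname{diag}(a'(\bar z_i))$. As $a$ is 1-Lipschitz, $\|\mathbf a^+-a(\tilde{\mathbf z})\|\le\|\mathbf e\|$. So (10) and (11) give
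$$\|\mathbf m-(1-\varepsilon/2)\mathbf a\|\le C\varepsilon(\varepsilon+\eta)\sqrt W.$$
It follows that $\mathbf m^{\mathrm T}\Delta\mathbf m=(1-\varepsilon)Q+O(\varepsilon\gamma W)$.

By (8) and (9), $a(\tilde z_i)$ differs from $a(\bar z_i)+tD_{ii}g_i$ by at most $C\varepsilon\sqrt{\omega(z_i)}(1+|g_i|)^4$. We can therefore write
$$\mathbf a^+=\mathbf m+tD\mathbf g+\mathbf r,\qquad\mathbb E\mathbf r=0,\qquad\mathbb E\|\mathbf r\|^4\le C\varepsilon^4W^2,\qquad\mathbb E\|D\mathbf g\|^4\le CW^2.$$
Then
$$Q^+=\mathbf m^{\mathrm T}\Delta\mathbf m+2\mathbf m^{\mathrm T}\Delta(tD\mathbf g+\mathbf r)+(tD\mathbf g+\mathbf r)^{\mathrm T}\Delta(tD\mathbf g+\mathbf r).\tag{15}$$
The middle term has mean zero. The matrix $D\Delta D$ has trace zero, and its trace norm is at most $\eta\|D\|_F^2\le C\eta W$. The covariance of $\mathbf g$ is within $C(\eta+\varepsilon)$ of $I$ in operator norm. Thus
$$t^2\,|\mathbb E\,\mathbf g^{\mathrm T}D\Delta D\mathbf g|\le C\varepsilon\eta(\eta+\varepsilon)W\le C\varepsilon\gamma W.$$
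The rest of the last term of (15) has mean $O(\varepsilon^{3/2}\eta W)=O(\varepsilon\gamma W)$. So $\mathbb EQ^+=(1-\varepsilon)Q+O(\varepsilon\gamma W)$. Combining this with (13) gives
$$\mathbb E\Gamma^+\le\Gamma-\tfrac\varepsilon2(\|\mathbf a\|^2+Q)+C\varepsilon\gamma W,$$
which is (5).

In (15), the term $2t\,\mathbf m^{\mathrm T}\Delta D\mathbf g$ has variance at most $C\varepsilon W$, and the other random terms have $L^2$ norm at most $C\varepsilon\eta W$. Together with (14), this proves (6). ∎

*Proof of Theorem 2.* We write $O_P(b)$ for a variable whose ratio to $b$ is bounded in probability, uniformly in $Y$. Subscripts refer to the passes of step 2.

By (4), $V_k$ is a nonnegative supermartingale and $\mathbb EW_k\le Cne^{-c\varepsilon k}$. For large $C_0$, the maximal inequality and Markov's inequality give
$$\max_kW_k=O_P(n),\qquad\varepsilon\sum_kW_k=O_P(n),\qquad W_T=O_P(n/h^5).\tag{16}$$
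Let $M$ be the martingale whose increments are $\Gamma_{k+1}$ minus its conditional mean. By (6) and (16), the sum of its conditional variances is $O_P(n+\varepsilon\gamma n^2)=O_P(\gamma^2n^2)$. Stop $M$ before this predictable sum exceeds a large multiple of $\gamma^2n^2$, and apply Chebyshev's inequality. This shows that $M_T=O_P(\gamma n)$. Summing (5) and using $|\Gamma_T|\le CW_T$, we obtain
$$\tfrac12\sum_{k<T}\|\mathbf v_k\|^2\le\Gamma_0+O_P(\gamma n).\tag{17}$$
Since $\psi(0)=\ln2$ and $a(0)^2=2/\pi$, the initial value $\Gamma_0$ is $(n\ln2)/\lambda$ in Case I. In Case II it is $n\ln2-\mathbf 1^{\mathrm T}\Delta\mathbf 1/\pi$.

In step 3, (7) gives $\|\mathbf p\|^2\le CW_T$, which is less than $n$ with high probability. Each pass multiplies the residual $\mathbf p-Y^{\mathrm T}\mathbf d$ by $I-sG$. This matrix has norm at most $1-\lambda/\Lambda$ in Case I and at most $\eta$ in Case II, which gives the stated numbers of passes.

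As $\mathbf d$ lies in the span of the patterns, $\|\mathbf d\|\le C\|Y^{\mathrm T}\mathbf d\|\le C(\|\mathbf p\|+1)$. Hence $\|\mathbf v_T\|^2=O_P(n/h^3)$. Also $(T+1)n/h^2=O(\varepsilon n)$. By (1) and (17), the total length is at most $\Gamma_0/\ln2+O_P(\gamma n)$, as claimed.

Finally, let $g_i=\langle\mathbf y_i,\xi_T-\mathbf v_T\rangle$. The $i$th margin of the decoded vector is at least $3/2-|g_i|/h$. By Lemma 1(ii) with $q=2h$, we have $\Pr\{|g_i|>h\}\le(C/\sqrt h)^{2h}=o(1/n)$. So all the margins are positive with high probability. ∎

To apply Theorem 2 to random patterns, let $X$ be the $N\times n$ matrix with columns $\mathbf x_i$. We need two known facts, the first from [21, Theorem 5.39] and the second from [1].

**Proposition 1.** *Let $X$ have independent uniform $\pm1$ entries or independent standard normal entries, with $N\ge n$. With high probability, $\|X^{\mathrm T}X/N-I\|\le C\delta$. If $N/n\to\alpha\in(1,\infty)$, the extreme eigenvalues of $X^{\mathrm T}X/N$ converge in probability to $(1\pm\alpha^{-1/2})^2$.*

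We also need to identify the most expensive dichotomy. Zhao [22] showed that the free energy of the Hopfield model with many patterns approaches that of the Sherrington–Kirkpatrick model. We need the corresponding fact at zero temperature and with the opposite sign, and we include a proof by Lindeberg's method.

**Lemma 3.** *Let $X$ be as in Proposition 1, with $\delta\to0$, and let $\Delta^\circ$ be the off-diagonal part of $X^{\mathrm T}X/N$. Then $(n\delta)^{-1}\max_\sigma(-\sigma^{\mathrm T}\Delta^\circ\sigma)\to2P_*$ in probability.*

*Proof.* Put $H_j(\sigma)=\frac2n\sum_{i<l}X_{ji}X_{jl}\sigma_i\sigma_l$, so that $\sigma^{\mathrm T}\Delta^\circ\sigma=\delta^2\sum_{j\le N}H_j(\sigma)$. Define $H_j^*$ by replacing the products $X_{ji}X_{jl}$ with independent standard normal variables. The two processes are centered and have the same covariance. Since $nH_j(\sigma)=(\sum_iX_{ji}\sigma_i)^2-\sum_iX_{ji}^2$, both satisfy $\mathbb Ee^{c|H(\sigma)|}\le C$ for every $\sigma$.

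Let $\beta=\delta^{-1/3}$ and
$$\mathcal F=\beta^{-1}\ln\sum_\sigma\exp\Big(-\beta\delta\sum_jH_j(\sigma)\Big).$$
This is within $n/\beta=o(n)$ of $\max_\sigma(-\delta\sum_jH_j(\sigma))$.

Replace the $H_j$ by the $H_j^*$ one at a time. Inserting one summand $H$ changes $\mathcal F$ by $\chi(\beta\delta)/\beta$. Here $\chi(x)=\ln\langle e^{-xH}\rangle$, and $\langle\cdot\rangle$ is the Gibbs average formed from the other summands. The means of $\chi'(0)$ and $\chi''(0)$ are the same for $H=H_j$ and $H=H_j^*$. For $k=1,3$ and $0\le x\le\beta\delta$, Jensen's inequality gives
$$|\chi^{(k)}(x)|\le8\,\langle|H|^ke^{\beta\delta|H|}\rangle\langle e^{\beta\delta|H|}\rangle .$$
The right side has bounded second moment, because $\beta\delta\to0$.

By Taylor's formula, all the replacements together change $\mathbb E\mathcal F$ by at most $CN\beta^2\delta^3=o(n)$. By the Efron–Stein inequality, $\operatorname{var}\mathcal F\le CN\delta^2=Cn$. Finally, $-\delta\sum_jH_j^*$ has the law of $2n^{-1/2}\sum_{i<l}J_{il}\sigma_i\sigma_l$, whose expected maximum is $(2P_*+o(1))n$. ∎

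*Proof of Theorem 1(a).* For a dichotomy $\sigma$ we have $\Delta=\operatorname{diag}(\sigma)\Delta^\circ\operatorname{diag}(\sigma)$. By Proposition 1 and Lemma 3, with high probability all dichotomies simultaneously satisfy Case II with $\eta=C\delta$, and
$$-\mathbf 1^{\mathrm T}\Delta\mathbf 1=-\sigma^{\mathrm T}\Delta^\circ\sigma\le(2P_*+o(1))n\delta .$$
Since $\delta\to0$ and $\delta\ge\log^{-3/4}n$, we have $\gamma=o(\delta)$ and $\log(1/\delta)\le\log\log n$. Apply Theorem 2 with $A_n=\sqrt{\delta/\gamma}$. ∎

In the same way, Case I covers $N/n\to\alpha>1$. For any fixed $\zeta>0$, with high probability every dichotomy can be learned in $O(\log n)$ passes and stored in $\big((1-\alpha^{-1/2})^{-2}+\zeta\big)n$ bits.

*Remark 1.* The closest earlier results on small storage concern weights in $\{\pm1\}$. For Gaussian patterns with random labels, such weights exist only up to about $0.833$ patterns per weight. This was predicted by Krauth and Mézard [11] and proved by Ding and Sun [2] and Huang [8], subject to numerical conditions whose verification is reported in [18]. Listing such weights thus takes at least about $1.2n$ bits, even for a typical dichotomy. The polynomial time algorithms of [9, 10, 13] use more.

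A second line of work describes a random sample at a cost close to its relative entropy [6, 12]. It has been applied to network weights [7], to the successive steps of a diffusion [20], and to training processes [15]. Combined with Gardner's volume calculation [4], this principle already suggests $n+o(n)$ bits for a typical dichotomy, by search in a random codebook of exponential size. The function $a$ is also classical: it gives the Föllmer drift [3] of a Brownian motion conditioned to end positive. Theorem 1 adds a guarantee for all dichotomies, fast learning and decoding, and the second order term with a matching lower bound.

*Remark 2.* Fix a dichotomy, let $N/n\to\infty$, and run Rosenblatt's algorithm in cyclic order. Changing the sign of one coordinate in all the patterns leaves the sequence of updates unchanged and changes the sign of that weight. So, given their magnitudes, the nonzero weights have independent uniform signs.

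The patterns restricted to a given set of $\lceil0.9N\rceil$ coordinates are linearly dependent with probability at most $n2^{n-0.9N}$, and there are at most $2^{N/2}$ such sets. Hence, with high probability, at least $N/10$ weights are nonzero. A decoder can therefore reproduce these weights from $N/20$ bits only with probability $o(1)$.

We now turn to lower bounds. The next theorem contains Theorem 1(b).

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let the patterns be independent and uniform on $\{\pm1\}^N$, with $n\le N=o(n^3)$. For any decoder, with high probability some dichotomy is not stored in $n+c_0n\delta$ bits.*

*Proof.* Lower each threshold slightly, without changing any output, so that no vertex of the cube lies on the hyperplane. Append to each pattern a coordinate $-1$, which absorbs the threshold. Append also some independent random signs, which receive weight zero. Then multiply each extended pattern by an independent random sign.

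The new patterns are independent and uniform on a larger cube, and the property that all dichotomies are stored is unchanged. At the cost of a constant factor in $\delta$, we may thus assume that $\delta$ is below a small absolute constant. We may also assume that every decoded function has the form $g(\mathbf x)=\operatorname{sign}\langle\mathbf w,\mathbf x\rangle$, where $\|\mathbf w\|=1$ and the inner product never vanishes. Such a $g$ is odd. By the Cauchy–Schwarz and Khintchine inequalities, its Fourier coefficients satisfy
$$\sum_j\hat g(\{j\})^2\ge(\mathbb E|\langle\mathbf w,\mathbf x\rangle|)^2\ge1/3.\tag{18}$$

We construct a random dichotomy whose second half tends to contradict its first half. Let $m=\lfloor n/2\rfloor$ and $\tau=(mN)^{-1/2}$. Choose $\sigma_1,\dots,\sigma_m$ uniformly, and put $\mathbf S=\sum_{k\le m}\sigma_k\mathbf x_k$. For $k>m$, choose the $\sigma_k$ independently with conditional means $-\sin(\tau\langle\mathbf S,\mathbf x_k\rangle)$.

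Fix $g$. It agrees with the first $m$ labels with probability $2^{-m}$. Given this event, the vectors $\mathbf y_k=\sigma_k\mathbf x_k$, $k\le m$, are independent with density $1+g$ relative to the uniform law. Below, $\mathbb E$ refers to this conditional law, and $\mathbb E_{\mathbf x}$ to a uniform point of the cube. With $\rho=\mathbb E_{\mathbf x}\,g(\mathbf x)\sin(\tau\langle\mathbf S,\mathbf x\rangle)$, we have
$$\Pr\{g\text{ realizes }\sigma\}=2^{-n}\,\mathbb E(1-\rho)^{n-m}\le2^{-n}\,\mathbb Ee^{-(n-m)\rho}.\tag{19}$$

To estimate $\rho$, let $\Theta$ be a complex function on the cube with $|\Theta|\le1$, and put
$$F_\Theta(\mathbf y)=\mathbb E_{\mathbf x}\Theta(\mathbf x)e^{\mathrm i\tau\langle\mathbf x,\mathbf y\rangle}=\sum_A\hat\Theta(A)(\mathrm i\sin\tau)^{|A|}(\cos\tau)^{N-|A|}\prod_{j\in A}y_j .$$
Bonami's inequality [14] states that $\|f\|_{L^q}^2\le\sum_A(q-1)^{|A|}\hat f(A)^2$ for real $f$ and $q\ge2$. Apply it to the real and imaginary parts when $q\tau^2\le1$, and use $|F_\Theta|\le1$ otherwise. Under the uniform law, this gives
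$$\|F_\Theta-\hat F_\Theta(\emptyset)\|_{L^q}\le2\tau\sqrt q\qquad(q\ge2).\tag{20}$$

Let $\chi(\mathbf x)=\mathbb Ee^{\mathrm i\tau\langle\mathbf x,\mathbf y_1\rangle}$. The conditional mean of $\rho$ given $\mathbf y_1,\dots,\mathbf y_k$ is $\operatorname{Im}F_\Theta(\mathbf y_k)$, where
$$\Theta(\mathbf x)=g(\mathbf x)e^{\mathrm i\tau\langle\mathbf x,\mathbf y_1+\dots+\mathbf y_{k-1}\rangle}\chi(\mathbf x)^{m-k}.$$
The density of $\mathbf y_k$ is at most 2. So (20) shows that each martingale difference of $\rho$ is conditionally sub-Gaussian with parameter $C\tau$. Consequently,
$$\mathbb Ee^{-(n-m)(\rho-\mathbb E\rho)}\le e^{Cn^2m\tau^2}=e^{Cn\delta^2}.\tag{21}$$

It remains to bound $\mathbb E\rho$ from below. Note that $(\cos\tau)^{mN}\ge1/2$. Since $g$ is odd, $\chi=(\cos\tau)^N+F_g=(\cos\tau)^N(1+\mathrm ib)$ for a real function $b$ of mean zero. By (20), $\|b\|_{L^q}\le4\tau\sqrt q$. By the Fourier expansion of $F_g$ and (18),
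$$\mathbb E_{\mathbf x}[gb]\ge\tfrac13\tan\tau-\tan^3\tau\ge\tau/4 .$$
Also,
$$\|\operatorname{Im}(1+\mathrm ib)^m-mb\|_{L^1}\le\sum_{k\ge3}\frac{(4m\tau\sqrt k)^k}{k!}\le C(m\tau)^3 .$$
Since $\delta/2\le m\tau\le\delta$ and $\delta$ is small, we obtain
$$\mathbb E\rho=(\cos\tau)^{mN}\,\mathbb E_{\mathbf x}\big[g\operatorname{Im}(1+\mathrm ib)^m\big]\ge m\tau/10\ge\delta/20 .$$

By (19) and (21), $g$ realizes $\sigma$ with probability at most $2^{-n}e^{-n\delta/50}$. There are fewer than $2^{B+1}$ strings of length at most $B$, and $n\delta\to\infty$. A union bound completes the proof. ∎

When $N>n\log^{3/2}n$, Theorem 1(a) can be applied after discarding coordinates. Together with Theorem 3, this gives the criterion announced in the Introduction: for $N\ge n$, some decoder stores all dichotomies in $n+o(n)$ bits with high probability if and only if $N/n\to\infty$.

For Gaussian patterns, which are also treated in [19], rotation invariance gives the exact coefficient.

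**Theorem 4.** *Let the patterns be independent standard normal vectors, with $N$ as in Theorem 1. Then Theorem 1(a) still holds. For any decoder and any fixed $\zeta>0$, with high probability some dichotomy is not stored in $n+(c_*-\zeta)n\delta$ bits.*

The proof rests on an estimate for Gaussian orthant probabilities.

**Lemma 4.** *Let $\eta$ be below a small absolute constant. Let $\mathbf Z\sim N(0,I+\Delta)$ in $R^n$, where $\|\Delta\|\le\eta$ and $|\Delta_{ii}|\le\eta^2$ for all $i$. If $|\sum_i\sigma_i|\le\eta n$, then for every real $\theta$,*
$$\Pr\{\sigma_i(Z_i-\theta)\ge0\text{ for all }i\}\le2^{-n}\exp\big(\sigma^{\mathrm T}\Delta\sigma/\pi+C\eta^2n\big).$$

*Proof.* Let $A=I-(I+\Delta)^{-1}$. Then $\|A-\Delta\|\le C\eta^2$ and $\det(I+\Delta)\ge e^{-C\eta^2n}$. Comparing densities, the probability is at most
$$e^{C\eta^2n}\prod_i\Phi(-\sigma_i\theta)\cdot\mathbb E\exp(\tfrac12\tilde{\mathbf Z}^{\mathrm T}A\tilde{\mathbf Z}),$$
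where the $\tilde Z_i$ are independent standard normal variables conditioned on $\sigma_i(\tilde Z_i-\theta)\ge0$.

The mean $m_i=\sigma_ia(-\sigma_i\theta)$ of $\tilde Z_i$ is within $|\theta|$ of $\sigma_i\sqrt{2/\pi}$. Every exponential tilt of $\tilde Z_i$ has variance at most 1, since $\psi''>0$. Hence $r_i=\tilde Z_i-m_i$ satisfies $\mathbb Ee^{xr_i}\le e^{x^2/2}$. For independent variables of this kind and small $\|A\|$, the Hanson–Wright inequality [17] gives
$$\mathbb Ee^{\mathbf r^{\mathrm T}A\mathbf r}\le\exp\Big(\sum_i|A_{ii}|+C\|A\|_F^2\Big)\le e^{C\eta^2n}.$$
By the Cauchy–Schwarz inequality,
$$\begin{aligned}\ln\mathbb E\exp(\tfrac12\tilde{\mathbf Z}^{\mathrm T}A\tilde{\mathbf Z})&\le\tfrac12\mathbf m^{\mathrm T}A\mathbf m+\|A\mathbf m\|^2+C\eta^2n\\&\le\sigma^{\mathrm T}\Delta\sigma/\pi+Cn(\eta^2+\eta|\theta|+\eta\theta^2).\end{aligned}$$

Since $\psi''\ge c$ on the negative half-line, $\psi(\theta)+\psi(-\theta)\ge2\ln2+c\theta^2$. By convexity, $\psi(\pm\theta)\ge\ln2-|\theta|$. Pair off opposite labels, leaving at most $\eta n$ unpaired. This gives
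$$\prod_i\Phi(-\sigma_i\theta)\le2^{-n}\exp(-cn\theta^2+\eta n|\theta|).$$
For small $\eta$ we have $C\eta|\theta|+C\eta\theta^2-c\theta^2\le C'\eta^2$, and the lemma follows. ∎

*Proof of Theorem 4.* With high probability, $\|\mathbf x_i\|^2/N=1+O(\sqrt{\ln n/N})$ for all $i$. Normalizing the patterns therefore changes $\Delta^\circ$ by $o(\delta)$ in norm, and the proof of Theorem 1(a) applies.

For the lower bound, let $\sigma^*$ minimize $\sigma^{\mathrm T}\Delta^\circ\sigma$ subject to $\sigma_1=1$. It is almost surely unique, and it depends only on $X^{\mathrm T}X$. By symmetry under sign changes of the patterns, its other coordinates are independent uniform signs. Thus, with high probability, $X^{\mathrm T}X/N$ and $\sigma^*$ satisfy the hypotheses of Lemma 4 with $\eta=C\delta$. By Lemma 3, we may also assume that $\sigma^{*\mathrm T}\Delta^\circ\sigma^*\le-(2P_*-o(1))n\delta$. Condition on such a value of $X^{\mathrm T}X$.

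Fix a decoded pair $(\mathbf w,\theta)$. If $\mathbf w=0$, it cannot realize $\sigma^*$, which is not constant. Otherwise, rescale the pair so that $\|\mathbf w\|^2=N$. By rotation invariance, $X^{\mathrm T}\mathbf w/\sqrt N$ has the conditional law of $(X^{\mathrm T}X/N)^{1/2}\mathbf q$. Here $\mathbf q$ consists of the first $n$ coordinates of a uniform point on the sphere of radius $\sqrt N$ in $R^N$.

Let $f_k$ be the $\chi^2_k$ density. The density of $\mathbf q$ relative to the standard normal law is $f_{N-n}(N-\|\mathbf q\|^2)/f_N(N)$. This is bounded by a constant, since $\sup f_{N-n}\le C/\sqrt{N-n}$ and $f_N(N)\ge c/\sqrt N$. By Lemma 4, the pair realizes $\sigma^*$ with conditional probability at most
$$C\,2^{-n}\exp\big(-(2P_*/\pi-o(1))n\delta\big)=2^{-n-(c_*-o(1))n\delta}.$$
A union bound over the strings of length at most $n+(c_*-\zeta)n\delta$ completes the proof. ∎

## 4. Conclusion

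For the patterns considered by Siu, Dembo and Kailath, the storage needed for all $2^n$ dichotomies is $n+\Theta(n/\sqrt{\log n})$ bits, and a description of this length can be learned in $o(\log n)$ passes. High precision, in the sense that $N/n\to\infty$, is exactly the condition under which a perceptron can store every dichotomy at asymptotically one bit per pattern. These results are asymptotic, and we have not tried to make the lower order terms small for moderate $n$.

One question remains open. We proved that the coefficient $c_*$ is optimal for Gaussian patterns, but for binary patterns our lower bound matches only the order of the second term. We expect that $c_*$ is optimal there as well.

## References

1. Z. D. Bai and Y. Q. Yin, Limit of the smallest eigenvalue of a large dimensional sample covariance matrix, *Ann. Probab.* **21** (1993), 1275–1294.
2. J. Ding and N. Sun, Capacity lower bound for the Ising perceptron, *in* "Proc. 51st ACM Symposium on Theory of Computing," 2019.
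3. H. Föllmer, An entropy approach to the time reversal of diffusion processes, *in* "Stochastic Differential Systems," Springer, Berlin, 1985.
4. E. Gardner, The space of interactions in neural network models, *J. Phys. A* **21** (1988), 257–270.
5. F. Guerra and F. L. Toninelli, The thermodynamic limit in mean field spin glass models, *Comm. Math. Phys.* **230** (2002), 71–79.
6. P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, The communication complexity of correlation, *IEEE Trans. Inform. Theory* **56** (2010), 438–449.
7. M. Havasi, R. Peharz, and J. M. Hernández-Lobato, Minimal random code learning: Getting bits back from compressed model parameters, arXiv:1810.00440, 2018.
8. B. Huang, Capacity threshold for the Ising perceptron, arXiv:2404.18902, 2024.
9. S. Jo and T. Lee, The exact online threshold for the asymmetric binary perceptron, arXiv:2609.02124, 2026.
10. J. H. Kim and J. R. Roche, Covering cubes by random half cubes, with applications to binary neural networks, *J. Comput. System Sci.* **56** (1998), 223–252.
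11. W. Krauth and M. Mézard, Storage capacity of memory networks with binary couplings, *J. Physique* **50** (1989), 3057–3066.
12. C. T. Li and A. El Gamal, Strong functional representation lemma and applications to coding theorems, *IEEE Trans. Inform. Theory* **64** (2018), 6967–6978.
13. S. Li, T. Schramm, and K. Zhou, Discrepancy algorithms for the binary perceptron, arXiv:2408.00796, 2024.
14. R. O'Donnell, "Analysis of Boolean Functions," Chap. 9, Cambridge Univ. Press, Cambridge, 2014.
15. S. Qiu, M. Finzi, Y. Zheng, K. Zhang, and A. G. Wilson, Requential coding: Pushing the limits of model compression with self-generated training data, arXiv:2607.11883, 2026.
16. F. Rosenblatt, "Principles of Neurodynamics," Spartan Books, New York, 1962.
17. M. Rudelson and R. Vershynin, Hanson–Wright inequality and sub-Gaussian concentration, *Electron. Commun. Probab.* **18** (2013), No. 82.
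18. Y. Shmalo, The storage capacity of the Ising perceptron: Verification of the outstanding numerical conditions, arXiv:2607.11010, 2026.
19. K.-Y. Siu, A. Dembo, and T. Kailath, On the perceptron learning algorithm on data with high precision, *J. Comput. System Sci.* **48** (1994), 347–356.
20. L. Theis, T. Salimans, M. D. Hoffman, and F. Mentzer, Lossy compression with Gaussian diffusion, arXiv:2206.08889, 2022.
21. R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, arXiv:1011.3027, 2010.
22. J. Y. Zhao, The Hopfield model with superlinearly many patterns, arXiv:1108.4771, 2011.
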